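\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\LTLf}{LTL$_f$}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\used}{\mathsf{alph}}
\newcommand{\Esc}{\mathsf{Esc}}
\newcommand{\Lp}{\mathsf{Loop}}
\newcommand{\Sc}{\mathsf{Succ}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\SComp}{\mathsf{SComp}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Service Composition for \LTLf{} Task Specifications:\\
A Dichotomy in the Number of Services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Giacomo, Favorito and Silo compose nondeterministic or stochastic services to satisfy an \LTLf{} task, in time exponential in the number of services. We study when this exponential can be removed. For nondeterministic services, and for every fixed task that is preserved either by deleting actions or by inserting actions that it allows, we solve composition in polynomial time, linear in the number of services. This is the exact boundary among classes of tasks closed under conjunction, instantiation and quotients: a class contained in neither of the two contains a fixed task whose composition problem is EXPTIME-complete. For stochastic services, such a class is polynomial if its satisfiable tasks only forbid actions. Otherwise it contains a fixed task for which comparing the optimal satisfaction probability with a threshold is EXPTIME-complete. We also observe that both decision problems are 2EXPTIME-complete when the task is part of the input, which corrects the single-exponential bound stated for them.
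\end{abstract}

\section{Introduction}

Service composition asks for a controller, called an orchestrator, that obtains a desired behaviour from a community of existing services. In the Roman Model~\cite{roman}, the services are finite state machines that do not communicate, and the orchestrator moves one of them at a time. The standard algorithms explore the product of these machines, so their cost is exponential in the size of the community.

De Giacomo, Favorito and Silo~\cite{dfs} introduced a task-oriented version of this model. The orchestrator must produce a sequence of actions that satisfies a formula of Linear Temporal Logic on finite traces (\LTLf), and must leave every service in a final state. The services may be nondeterministic or stochastic. For both cases, their Theorems~2 and~6 state a running time exponential in the formula, exponential in the number of services, and polynomial in the size of the services. For the nondeterministic case they conjecture that this cost is exact.

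In this paper, we remove the exponential in the number of services for two classes of tasks, and we show that these classes are maximal. A task is \emph{decreasing} if deleting actions from a model gives a model. Examples are ``never $a$ after $b$'' and ``at most three $a$''. A task is \emph{increasing} if an action that occurs in some model can be inserted anywhere in every model. An example is ``eventually $a$, later $b$, and never $c$''. For a fixed task of either kind, we select from any nondeterministic community a bounded number of services that determine the answer.

For maximality we take the point of view of \textsc{declare}~\cite{declare}, in which specifications are assembled from templates. Given any set $\Gamma$ of tasks, we consider all tasks obtained from it by conjunction, by instantiation with other actions, and by quotients, which fix a prefix and a suffix of the trace. Theorems~\ref{thm:main} and~\ref{thm:stoc} give the following classification.

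\begin{center}\small
\begin{tabular}{lll}
\toprule
Tasks in $\Gamma$ (first row that applies) & Nondeterministic & Stochastic\\
\midrule
all both increasing and decreasing & polynomial & polynomial\\
all increasing, or all decreasing & polynomial & EXPTIME-complete\\
any other set & EXPTIME-complete & EXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

\noindent
``Polynomial'' holds for every fixed task obtained from $\Gamma$, and ``EXPTIME-complete'' for some fixed task. In the stochastic case, hardness concerns the comparison of the optimal probability with a threshold. In the hard cases we also prove, unconditionally, that the degree of the polynomial running time for $n$ services must grow linearly with $n$.

This confirms the conjecture of~\cite{dfs} as regards the number of services. As regards the formula, the bound of~\cite{dfs} has to be corrected: a known lower bound for planning~\cite{agr} implies 2EXPTIME-hardness with a single service. Our proofs do not rely on that bound.

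\section{Preliminaries}
\label{sec:prelim}

\head{\LTLf.}
Formulas over a finite set $A$ of actions are built with Boolean connectives, next ($\bigcirc$) and until, with the usual abbreviations $\Diamond$ and $\Box$~\cite{dv}. As in~\cite{dfs}, exactly one action holds at each instant, and the empty trace $\epsilon$ is allowed. A \emph{task} is a formula $\varphi$ together with its set $A$, which may contain actions that $\varphi$ does not mention. We identify it with its language $L\subseteq A^*$. Tasks are the star-free languages. A task $\varphi$ has an NFA with $2^{O(|\varphi|)}$ states, and hence a DFA with $2^{2^{O(|\varphi|)}}$ states~\cite{dv}. A \emph{shuffle} of several words is any interleaving of them.

\head{Classes of tasks.}
Let $\used(L)$ be the set of actions that occur in some word of $L$. A task $L$ is
\begin{itemize}
\item \emph{increasing} if $xy\in L$ and $b\in\used(L)$ imply $xby\in L$;
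\item \emph{decreasing} if $xby\in L$ with $b\in A$ implies $xy\in L$;
\item an \emph{invariant} if it is both, that is, if $L=\emptyset$ or $L=B^*$ for some $B\subseteq A$.
\end{itemize}
For a set $\Gamma$ of tasks, $\gen\Gamma$ is its closure under three operations:
(i)~\emph{conjunction} of two tasks over the same actions;
(ii)~\emph{instantiation}, which takes $L\subseteq A^*$ to $\rho^{-1}(L)$, for a map $\rho:A'\to A\cup\{\epsilon\}$ extended to words;
(iii)~\emph{quotient}, which takes $L$ to $x^{-1}Ly^{-1}=\{w\mid xwy\in L\}$.
These operations preserve star-freeness. Directly from the definitions, they also preserve each of the three classes above.

A conjunction of \emph{copies} of some tasks is obtained by renaming their action sets to be disjoint, and requiring that the projection of the trace on each set satisfy the corresponding task. This uses only (i) and (ii).

\head{Markov Decision Processes.}
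Consider an MDP with rational probabilities, positive rational costs and a set of target states. Let $v(s)$ be the maximal probability of reaching the target from $s$. The \emph{pruned MDP} keeps the states with $v(s)>0$ and the actions that preserve $v$ in expectation, and has transition probabilities $P(s'\mid s,a)\,v(s')/v(s)$. A policy of minimal expected cost to the target in the pruned MDP is lexicographically optimal in the original one: it maximizes the probability of reaching the target and, subject to this, minimizes the expected cost conditioned on reaching it. This is the method of~\cite{busatto}, given there for unit costs and used with positive costs in~\cite{dfs}. Both stages take polynomial time by linear programming~\cite{puterman}.

\section{Composition of Nondeterministic Services}

\subsection{Nondeterministic Services Framework}

We recall the framework of~\cite{dfs}. A \emph{service} is a tuple $\Sv=\langle\Sigma,A,\sigma_0,F,\delta\rangle$ with finitely many states $\Sigma$, an initial state $\sigma_0$, final states $F$, and a nonempty set $\delta(\sigma,a)\subseteq\Sigma$ of successors for each state and action. Transitions that we leave unspecified lead to a non-final sink, the \emph{error state}. A service \emph{can be forced} from $\sigma$ into a set of states if some strategy for choosing its actions reaches that set in zero or more steps, whichever successors occur. The states from which this is possible, and a strategy, are computed in polynomial time by the usual least fixpoint.

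A \emph{community} $\C$ is a list of $n$ services, each with a description of size at most $m$. An \emph{orchestrator} maps each history to an action and a service. That service moves to a successor chosen by the environment, and the others stay where they are. A history is \emph{successful} if its sequence of actions satisfies the task and all services end in final states. An orchestrator \emph{realizes} the task if each of its executions has a successful prefix, and then we also say that $\C$ realizes the task. The empty community realizes $L$ iff $\epsilon\in L$.

\begin{problem}\label{pb:nd}
Given $\C$ and $\varphi$, compute an orchestrator that realizes $\varphi$, or report that there is none.
\end{problem}

\noindent
We write $\Comp(\varphi)$ for the corresponding decision problem with $\varphi$ fixed. We first establish the cost of the general problem.

\begin{proposition}\label{prop:base}
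Problem~\ref{pb:nd} can be solved in time $2^{2^{O(|\varphi|)}}m^{O(n)}$. Deciding whether it has a solution is 2EXPTIME-complete, already for one fixed service.
\end{proposition}
\begin{proof}
For the upper bound, take the product of the services and a DFA for $\varphi$. A history is successful iff it leads to a product state whose components are all final or accepting. Thus it suffices to solve a reachability game on the product.

For the lower bound we use~\cite[Section~6]{agr}. There is a fixed nondeterministic planning domain for which the following is 2EXPTIME-hard: given an \LTLf{} formula over state--action pairs, is there a policy each of whose traces $(s_0,a_0)(s_1,a_1)\cdots$ has a nonempty prefix satisfying it? Turn this domain into a service with the same states, all final, and an error state. At state $s$, for each applicable $a$, the service has an action $(s,a)$ leading to the $a$-successors of $s$. Replace each atom by the disjunction of the pairs that satisfy it, and require the trace to be nonempty. The error-free action sequences of the service are exactly the traces of the domain, so the two problems have the same answer.
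\end{proof}

Since EXPTIME is strictly contained in 2EXPTIME, the bound of~\cite[Theorem~2]{dfs} cannot hold in the size of the formula. The game used there lets the orchestrator choose the transitions of an NFA for $\varphi$. This is sound, but it is complete only for suitable automata (cf.~\cite{hp}). For instance, suppose that after $a$ a service nondeterministically offers either only $b$ or only $c$, and is final after that second action. It realizes $(a\wedge\bigcirc b)\vee(a\wedge\bigcirc c)$. However, the game is lost if the NFA chooses the disjunct while reading $a$.

From now on we fix the task and study the factor $m^{O(n)}$.

\subsection{Solution Technique for Increasing Tasks}

Let $L$ be increasing, let $B=\used(L)$, and let $h$ be the number of states of an NFA for $L$. Adding a loop for every action of $B$ at every state does not change the language of this NFA. After this change, the set of reachable states can only grow while a word of $B^*$ is read. This set determines the state of the minimal DFA. Hence \emph{the minimal DFA changes state at most $h$ times on any word of $B^*$}.

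Intuitively, an unlimited supply of an action can therefore be replaced by $h$ services that stand ready to perform it. We set $R=h|B|+1$ and select a subcommunity $\C'$ in three steps.

\head{Step 1.}
Call a state \emph{safe} if from it the service can be forced into a final state by actions in $B$. An action is \emph{available} at a safe state if it is in $B$ and all its successors are safe. An unsafe state is non-final and has an unsafe successor for every action in $B$, while an action outside $B$ rules out success. Consequently, until it succeeds, a realizing orchestrator visits only safe states and uses only available actions. If some service has an unsafe initial state, we let $\C'$ consist of that service and stop.

\head{Step 2.}
For $U\subseteq B$, a safe state \emph{escapes} $U$ if from it the service can be forced, by available actions, into a state where some action outside $U$ is available. If a safe state does not escape $U$, then all its available actions are in $U$, and each has a successor that does not escape $U$. Let $\Esc(U)$ be the set of services whose initial state escapes $U$.

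\head{Step 3.}
Start with $E=\emptyset$. While some $U$ satisfies $0<|\Esc(U)\setminus E|<R$, add $\Esc(U)$ to $E$. When this ends, call $U$ \emph{closed} if $\Esc(U)\subseteq E$. Note that $B$ is closed. Let $\C'$ consist of $E$ and, for each $U$ that is not closed, $R$ services of $\Esc(U)\setminus E$.

\begin{theorem}\label{thm:inc}
Let $L$ be increasing. Then $\C'$ has at most $(h|B|+1)2^{|B|}$ services, and $\C$ realizes $L$ iff $\C'$ does.
\end{theorem}
\begin{proof}
If we stopped in Step~1, neither community realizes $L$. Otherwise, each $U$ contributes at most $R$ services, either to $E$ or afterwards, which gives the size bound. Let $\Sv_U$ be a service whose initial state is final and has a loop for every action in $U$. We prove that the following are equivalent:
(a)~$\C$ realizes $L$;
(b)~for every closed $U$, the community $E\cup\{\Sv_U\}$ realizes $L$;
(c)~$\C'$ realizes $L$.

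(a)$\Rightarrow$(b). Run an orchestrator for $\C$, simulating the services outside $E$. Their initial states do not escape $U$, and we choose their successors so that this remains true. Until success, every action delegated to them is available, and hence is in $U$. We let $\Sv_U$ perform it. When the simulated history is successful, so is the real one.

(b)$\Rightarrow$(c). The orchestrator begins by \emph{parking} services, each for one action that is available in its current state. Let $U$ be the set of actions for which $h$ services are parked, so that initially $U=\emptyset$. While $U$ is not closed, take an unused service of $\C'$ in $\Esc(U)\setminus E$, force it into a state where some $b\notin U$ is available, and park it for $b$. At most $h|B|<R$ services are ever parked. Thus the required service always exists, and the process ends with a closed $U$. No service of $E$ has moved.

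Now simulate an orchestrator for $E\cup\{\Sv_U\}$ from its beginning, and run the minimal DFA on the simulated actions. Actions of $E$ are performed for real. An action of $\Sv_U$ is skipped if it leaves the DFA state unchanged, and is otherwise performed by a fresh service parked for it. The latter happens at most $h$ times. When the simulation succeeds, force all services outside $E$ into final states by actions in $B$, which is possible because their states are safe.

The real sequence of actions is $xwy$, where $x,y\in B^*$ and $w$ is obtained from a word of $L$ by removing loops of the DFA. So $w\in L$, and $xwy\in L$ because $L$ is increasing.

(c)$\Rightarrow$(a). Run an orchestrator for $\C'$ until success, and then force the other services into final states by actions in $B$.
\end{proof}

\subsection{Solution Technique for Decreasing Tasks}

Let $L$ be decreasing, and let $q_0$ be the initial state of its minimal DFA. Since $(xa)^{-1}L\subseteq x^{-1}L$, the only cycles of this DFA are self-loops. Let $\Lp(q)$ be the set of actions that loop at $q$, and let $\Sc(q)$ be the set of successors of $q$ other than $q$.

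Here a service cannot be postponed until the end, since the actions it needs may be forbidden by then. Instead, the orchestrator will play against a bounded number of imaginary services, and use them to decide where to steer the real ones.

\head{Step 1.}
By induction from the sinks of the DFA, we define for each $q$ the \emph{profile} $\pi_q(\sigma)$ and the \emph{type} $\tau_q(\sigma)$ of a service state $\sigma$. They range over the finite sets
\[
\Pi_q=\{0,1\}\times\prod_{q'\in\Sc(q)}T_{q'}
\qquad\text{and}\qquad
T_q=2^{2^{\Pi_q}},
\]
which depend only on $L$. The profile $\pi_q(\sigma)$ records whether $\sigma$ is final, and the types $\tau_{q'}(\sigma)$ for $q'\in\Sc(q)$. The type $\tau_q(\sigma)$ is the set of all $U\subseteq\Pi_q$ such that the service can be forced from $\sigma$, by actions in $\Lp(q)$, into a state whose profile is in $U$. This definition gives:
\begin{quote}
$(*)$ If $U\notin\tau_q(\sigma)$, then $\pi_q(\sigma)\notin U$, and for every $a\in\Lp(q)$ there is $\sigma'\in\delta(\sigma,a)$ with $U\notin\tau_q(\sigma')$.
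\end{quote}

\head{Step 2.}
By the same induction, and with $\max\emptyset=0$, let
\[
k_q=\max_{q'\in\Sc(q)}K_{q'},
\qquad
K_q=2^{|\Pi_q|}\,|\Pi_q|\,(k_q+1).
\]
Group the services by the $q_0$-type of their initial states. A group is \emph{large} if it has more than $K_{q_0}$ members. Let $\C'$ consist of $K_{q_0}$ members of each large group and all members of the other groups.

\begin{theorem}\label{thm:dec}
Let $L$ be decreasing. Then $\C'$ has at most $K_{q_0}|T_{q_0}|$ services, and $\C$ realizes $L$ iff $\C'$ does.
\end{theorem}
\begin{proof}
The size bound is immediate.

($\Rightarrow$) Run an orchestrator for $\C$, simulating the services outside $\C'$ with arbitrary successors. When the simulation succeeds, the real actions form a subsequence of a word of $L$. So the real history is successful.

($\Leftarrow$) Let $\gamma'$ realize $L$ with $\C'$. Call all members of the large groups \emph{passive}, including those kept in $\C'$. We run $\gamma'$ on the real non-passive services and on imaginary copies, called \emph{shadows}, of the passive services in $\C'$. We choose the successors of the shadows ourselves. The simulation is divided into phases, one for each DFA state $q$ that it visits. We maintain the following invariant, which holds initially:
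\begin{quote}
At the start of phase $q$, each passive service has the same current $q$-type as at least $K_q$ shadows.
\end{quote}

At the start of the phase, for each $q$-type $t$ of a passive service and each $U\subseteq\Pi_q$ with $U\notin t$, form a team of $|\Pi_q|(k_q+1)$ shadows of type $t$. By the invariant, the teams can be taken disjoint. Using $(*)$, answer the actions in $\Lp(q)$ so that the members of team $(t,U)$ always have profiles outside $U$. Answer the other shadows arbitrarily. The passive services do not move.

Continue until the simulated history is successful, or $\gamma'$ is about to perform an action outside $\Lp(q)$. One of these happens, because the simulation is an execution of $\gamma'$. Let $V$ be the set of profiles that at least $k_q+1$ shadows have at this point.

We claim that $V\in t$ for the type $t$ of every passive service. Otherwise team $(t,V)$ exists, and all its members have profiles outside $V$. By the pigeonhole principle $k_q+1$ of them have the same profile, contradicting the definition of $V$. We can therefore force the passive services, one after the other and by actions in $\Lp(q)$, into states with profiles in $V$. We do so.

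If the simulated history is not successful, we now carry out the pending action of $\gamma'$, which takes the DFA to some $q'\in\Sc(q)$. This moves at most one shadow. Hence each passive service shares its $q$-profile, and so its $q'$-type, with at least $k_q\ge K_{q'}$ shadows. The invariant holds for phase $q'$.

Since there are finitely many phases, one of them ends with a successful simulated history. Then all non-passive services and all shadows are final. Each passive service has the profile of a shadow, so it is final as well. Let $w$ list all actions, real and imaginary, in the order in which they were made. Each action of a passive service is a loop at the DFA state where it was made, and removing these actions gives the simulated word. So $w\in L$. The real actions form a subsequence of $w$, and therefore satisfy $L$.
\end{proof}

\subsection{Lower Bound for the Remaining Classes}
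\label{sec:lower}

We call a problem on communities \emph{inherently exponential} if it is EXPTIME-complete and there is $c>0$ with the following property: for every sufficiently large $n$, its restriction to $n$ services cannot be decided in time $O(N^{cn})$, where $N$ is the length of the input.

The difficulty is that the task may ignore the order of actions altogether, so that it cannot synchronize the services. We let the environment synchronize them: it may challenge any move, and the orchestrator survives only if another service is in the right state. We proceed as follows:
(1)~we express alternating machines as register games;
(2)~we introduce token games, and an equality test that uses eight tokens;
(3)~we reduce register games to token games;
(4)~we extract from the given tasks two gadgets that check the tokens;
(5)~we build the community.

\head{Step 1.}
A \emph{register game} has $r\ge1$ registers with values in a finite set $D$, a finite set of locations, an initial location and initial values. Each location is accepting, rejecting or ordinary. An ordinary location has a set of \emph{permissions} $(j,v)$ and a nonempty set of \emph{edges} $(j,v,Y)$. Here $j$ is a register, $v\in D$, and $Y$ is a nonempty set of locations. The controller has two kinds of \emph{legal} moves at such a location:
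\begin{itemize}
\item take an edge $(j,v,Y)$ if register $j$ holds $v$, after which the environment picks the next location in $Y$;
\item write $v$ into register $j$ if $(j,v)$ is a permission and the register holds a different value.
\end{itemize}
The controller wins by reaching an accepting location. We only consider games with no infinite play from the initial configuration.

\begin{lemma}\label{lem:reg}
A problem in EXPTIME is inherently exponential if there is a polynomial-time reduction to it from register games that maps $r$ registers to $r+2$ services.
\end{lemma}
\begin{proof}
Take a space-bounded alternating machine with a binary work tape that halts on all branches, and an input of length $\ell$. Divide the tape into blocks, one per register. A location records the control state and the head positions. Let $j$ be the block under the work head. For each value $v$, an existential location has an edge $(j,v,Y)$ with $|Y|=1$ for each applicable transition, and a universal location has one edge whose set $Y$ covers all applicable transitions. Each transition leads to an auxiliary location with the single permission $(j,v')$ and the single edge $(j,v',\{\lambda'\})$, where $v'$ is the new block and $\lambda'$ the new location. This game has no infinite play, and the controller wins iff the machine accepts.

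Alternating polynomial space equals EXPTIME~\cite{cks}, so blocks of one bit give EXPTIME-hardness.

The simulation in~\cite{cks} stores a time and a tape position, and decreases the time along each branch. It thus decides any language in $\mathrm{DTIME}(\ell^k)$ with $O(k\log\ell)$ bits for large $\ell$, where the constant is absolute. With blocks of $\lceil\log\ell\rceil$ bits we get at most $c_1k$ registers and a reduction running in time $O(\ell^{c_2})$, with $c_1,c_2$ independent of $k$. Given $n$, let $k=\lfloor(n-2)/c_1\rfloor$, and add unused registers to obtain $n$ services. For $c=1/(2c_1c_2)$ and large $n$, an algorithm running in time $O(N^{cn})$ would give $\mathrm{DTIME}(\ell^k)\subseteq\mathrm{DTIME}(\ell^{k-1})$. This contradicts the time hierarchy theorem.
\end{proof}

\head{Step 2.}
We use seven \emph{outcomes} and eight \emph{tokens}:
\[
O=\{\mathsf{fin}\}\cup\{\mathsf{stop}_i,\mathsf{ask}_i\mid i\in\mathbb{Z}_3\},
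\qquad X=O\cup\{g\}.
\]
Subscripts are read modulo~3. The outcomes $\mathsf{stop}_i$ and $\mathsf{ask}_i$ \emph{match} each other, and $\mathsf{fin}$ matches itself. We write $\bar o$ for the outcome matching $o$.

A \emph{token game} is a list of finite-state components, each with an initial state. A terminal state \emph{holds} a subset of $X$. Every other state has at least one \emph{move}, which is a nonempty set of states of the same component. In each round the controller picks a component and one of its current moves, and the environment picks the next state in that move. A play ends when all components are terminal. It is \emph{good} if every token is held by exactly one component. It is \emph{bad} if $g$ is not held, or some token is held by two or more components.

Our components are one \emph{master} and several \emph{cells}. For a number $d\ge1$, \emph{test $d$} has positions $0,2,\dots,4d$ in the master, and positions $1,3,\dots,4d+1$ in a cell. It starts at the least position. The moves at position $i$ are:
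\begin{itemize}
\item \emph{stop}: terminate with outcome $\mathsf{stop}_i$;
\item \emph{advance}, if $i$ is not last: the environment either grants position $i+2$, or \emph{interrupts}, which terminates with outcome $\mathsf{ask}_{i+1}$;
\item \emph{finish}, if $i$ is last: terminate with outcome $\mathsf{fin}$.
\end{itemize}
With outcome $o$, the master holds $O\setminus\{\bar o\}$ and a cell holds $\{g,o\}$. So the sets of the master and of a cell partition $X$ if their outcomes match, and intersect otherwise.

\begin{lemma}\label{lem:test}
Let the master play test $d$ and a cell play test $e$. If $d=e$, the controller can force matching outcomes. The environment has a strategy, independent of $d$ and $e$, that prevents matching outcomes whenever $d\ne e$.
\end{lemma}
\begin{proof}
Let $d=e$. The controller always advances the component with the smaller position, so the positions remain adjacent. If an advance from $i$ is interrupted, the other component stops at $i+1$ and the outcomes match. Otherwise positions $4d$ and $4d+1$ are reached, and both components finish.

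The environment's strategy is to grant an advance from $i$ iff the other component is still running and at position $i+1$, or has made a stop move. While both components are running, their positions are then adjacent. Consider the first to terminate, say from position $i$.

If it stops, the other is never interrupted, so the outcomes do not match. If it is interrupted, the other is at $i-1$ and is granted no further advance. Its only stop outcome is $\mathsf{stop}_{i-1}$, which does not match $\mathsf{ask}_{i+1}$. If it finishes, the other is again granted no further advance, so a match requires it to be at its last position already. Then $|4d-(4e+1)|=1$, that is, $d=e$.
\end{proof}

\head{Step 3.}
Given a register game, number the \emph{messages} $(\mathsf{read},j,v)$ and $(\mathsf{write},j,v)$ from $1$ to $2r|D|$. We build a master and one cell per register. Each has its own copy of every test, and $[\mu]$ denotes the start of the test for message $\mu$.

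The remaining states of the master are the locations. Accepting locations are terminal and hold $X$. Rejecting locations are terminal and hold $O$. An ordinary location has the moves
\[
Y\cup\{[\mathsf{read},j,v]\}\ \text{ for each edge }(j,v,Y),
\]
\[
\{[\mathsf{write},j,v]\}\ \text{ for each permission }(j,v).
\]
The remaining states of cell $j$ are the values in $D$ and a terminal state $\mathsf{off}$ that holds $\emptyset$. Value $v$ has the moves
\[
\{v',[\mathsf{write},j,v']\}\ \text{ for each }v'\ne v,
\qquad \{[\mathsf{read},j,v]\},
\qquad \{\mathsf{off}\}.
\]
The initial states are those of the register game. Thus the controller may attempt an edge or a write whether or not it is legal, and the environment may \emph{challenge} the attempt by sending the component into a test. A read test is entered by the master only through a challenge, and by a cell only by the controller's choice. For write tests it is the reverse.

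\begin{lemma}\label{lem:token}
If the controller wins the register game, it can force a finite good play of the token game. Otherwise the environment can force a finite bad play.
\end{lemma}
\begin{proof}
Suppose the controller wins, and let it follow its winning strategy. If an edge $(j,v,Y)$ is challenged, cell $j$ is at $v$ and can enter the same test. If a write is challenged, the master has the permission and can enter the same test. In both cases the controller obtains matching outcomes by Lemma~\ref{lem:test}, and moves the other cells to $\mathsf{off}$. If nothing is challenged, the master reaches an accepting location, and all cells are moved to $\mathsf{off}$. All these plays are good.

Suppose instead that the environment has a strategy avoiding the accepting locations. We judge legality by the last location visited by the master and the last value visited by each cell. The environment plays as follows.
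\begin{itemize}
\item Until some component enters a test, it challenges exactly the illegal attempts, and resolves legal edges by its strategy.
\item Let $\mu$ be the message of the first test entered. From then on, it challenges exactly the attempts whose challenge starts a test for a message other than $\mu$. Unchallenged edges are resolved arbitrarily.
\item It applies the strategy of Lemma~\ref{lem:test} to the master and the first cell that enters a test. A partner that has not yet entered a test is regarded as being at its starting position. Tests of other cells are resolved arbitrarily.
\end{itemize}

\emph{Every play is finite.} It suffices to show that finitely many attempts go unchallenged. Before the first test, they form a play of the register game. If $\mu=(\mathsf{write},j,v)$, the only later ones write $v$ into cell $j$, and there is at most one of these. If $\mu=(\mathsf{read},j,v)$ and the master entered the test, there are no later ones. If $\mu=(\mathsf{read},j,v)$ and cell $j$ entered the test, its last value is $v$ and the only later ones are edges $(j,v,Y)$. These continue a play of the register game, which is finite.

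\emph{Every play is bad.} Suppose that at the end $g$ is held and no token is held twice. The master is not at a rejecting location, since the cell holding $g$ would share an outcome with it. Nor is it at an accepting location: in that case no component entered a test, and the environment's strategy avoided acceptance. Hence the master and exactly one cell played tests, and their outcomes match. By Lemma~\ref{lem:test} the two messages are equal, and so both are $\mu$.

The second of the two components to enter its test was not challenged into it, so it entered by choice. Therefore the first was challenged, and its attempt was illegal. If $\mu=(\mathsf{read},j,v)$, the last value of cell $j$ was not $v$ at that time. All its later writes are challenged, so it never reaches $v$ and cannot enter the test. If $\mu=(\mathsf{write},j,v)$, the last location of the master lacked the permission $(j,v)$. All its later edges are challenged, so it cannot enter the test either. Both cases are contradictory.
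\end{proof}

\head{Step 4.}
We need one gadget that detects a missing token and one that detects a repeated token. A \emph{demand gadget} is a task $G$ with words $u,z$ such that $z\notin G$ and some shuffle of $u$ and $z$ is in $G$. Any task $L$ that is not decreasing is such a gadget: if $xby\in L$ and $xy\notin L$, take $u=b$ and $z=xy$.

A \emph{conflict gadget} is a task $G$ with words $u_0=\epsilon,u_1,u_2$ and a finite set $H$ of words such that:
\begin{itemize}
\item[(C1)] for each $i\in\{0,1,2\}$, some shuffle of $u_i$ and a word of $H$ is in $G$;
\item[(C2)] no shuffle of $u_1$, $u_2$ and a word of $H$ is in $G$.
\end{itemize}

\begin{lemma}\label{lem:conflict}
If $L$ is not increasing, then $\gen{\{L\}}$ contains a conflict gadget.
\end{lemma}
\begin{proof}
\emph{Case 1: some quotient $Q$ of $L$ contains $\epsilon$ and differs from $\used(Q)^*$.} Let $w$ be a shortest word in $\used(Q)^*\setminus Q$.

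Suppose $w$ is a single action $c$, and choose $xcy\in Q$. Let $G$ be the conjunction of two copies of $Q$, and let $u_i$ be $c$ in copy $i$. Let $H$ consist of $\epsilon$, the word $xy$ in copy~1, and the word $xy$ in copy~2. Then (C1) holds. In any shuffle as in (C2), one of the copies reads exactly $c$, which is not in $Q$.

Otherwise $w=w'cd$ for actions $c,d$. By minimality, $Q'=(w')^{-1}Q$ contains $\epsilon$, $c$ and $d$, but not $cd$. Take new actions $u_1,u_2$. Let $\rho_1$ map them to $c,d$, and let $\rho_2$ map them to $d,c$. Then $G=\rho_1^{-1}(Q')\cap\rho_2^{-1}(Q')$ contains $\epsilon$, $u_1$ and $u_2$, but neither $u_1u_2$ nor $u_2u_1$. Take $H=\{\epsilon\}$.

If Case~1 does not apply, then whenever $xy\in L$ there is a set $I(x,y)$ of actions with $x^{-1}Ly^{-1}=I(x,y)^*$. We assume this from now on.

\emph{Case 2: $xcy\in L$ and $xccy\notin L$ for some words $x,y$ and action $c$.} Then $c\notin I(xc,y)$, so $xcccy\notin L$ as well. Take $G=x^{-1}Ly^{-1}$, $u_1=u_2=c$ and $H=\{\epsilon,c\}$.

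\emph{Case 3: $xcy\in L$ always implies $xccy\in L$.} For $xcy\in L$, the action $c$ then belongs to both $I(x,cy)$ and $I(xc,y)$. Hence, for every action $d$,
\[
d\in I(x,cy)\iff xcdcy\in L\iff d\in I(xc,y).
\]
So $I(x,y)$ depends only on the word $xy$. We write it $I(xy)$, and note that it contains every action of $xy$.

Since $L$ is not increasing, there are $u_1\in L$ and $b\in\used(L)\setminus I(u_1)$. Choose $u_2\in L$ containing $b$, and take $G=L$ and $H=\{\epsilon,u_1\}$. Then (C1) holds. Suppose that a shuffle $w$ as in (C2) is in $L$. It contains every action of $u_1$, so $u_1\in I(w)^*$ and $wu_1\in L$. This gives $w\in I(\epsilon,u_1)^*=I(u_1)^*$, which is impossible because $b$ occurs in $w$.
\end{proof}

\head{Step 5.}
We give the last step in a form that also serves the stochastic case. Fix $X_c,X_d\subseteq X$. The task is the conjunction of one copy of a conflict gadget for each token in $X_c$, and one copy of a demand gadget for each token in $X_d$. It has two further \emph{idle} actions, which belong to no copy. The task does not depend on the register game. We fix an order of the copies.

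Each of the $r+1$ components becomes a service. At a non-terminal state, a deterministic binary tree of idle actions selects a move, and one more idle action leads nondeterministically to the states in that move. From a terminal state holding $Z$, the service continues as follows:
\begin{enumerate}
\item it performs an idle action, the \emph{draw}, at which the environment picks an index $i\in\{0,1,2\}$ for each token in $Z\cap X_c$;
\item in the fixed order, it performs the drawn word $u_i$ in the conflict copy of each such token, and $u$ in the demand copy of each token in $Z\cap X_d$;
\item it performs an idle action, the \emph{exit}, which leads to its only final state.
\end{enumerate}
One more service, the \emph{helper}, is deterministic. By idle actions it selects a word of $H$ for each conflict copy. In the fixed order, it then performs these words, and $z$ in each demand copy, and becomes final. The community has $r+2$ services and is built in polynomial time. Every error-free history determines a play of the token game, and in a successful history this play has ended.

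\begin{lemma}\label{lem:embed}
The community has the following properties.
\begin{itemize}
\item[(i)] In every successful history, all tokens of $X_d$ are held.
\item[(ii)] If the controller wins the register game, some orchestrator realizes the task and always produces a good play.
\item[(iii)] Otherwise, every orchestrator has a finite execution that either reaches an error state without having succeeded, or is successful with a bad play in which no token of $X_c$ is held twice.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If a token of $X_d$ is not held, its demand copy reads exactly $z$.

(ii) The orchestrator first forces a good play by Lemma~\ref{lem:token}, and then performs all the draws. Each conflict copy has now been assigned one word $u_i$, and the helper selects a word of $H$ according to (C1). The remaining transitions are deterministic. The orchestrator treats the copies in order, each time interleaving the holder of the token with the helper so as to satisfy that copy. Finally it performs the exits.

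(iii) The environment follows the strategy of Lemma~\ref{lem:token}. For each token of $X_c$, it gives index~1 to the first holder that draws, index~2 to the second, and index~0 to all others. Since the play is finite, only finitely many actions can avoid the error states. So the execution either succeeds or reaches an error state first. If it succeeds, its play is bad, and by (C2) no token of $X_c$ is held twice.
\end{proof}

\head{Computational cost.}
We can now state our main result. In the upper bounds, constants may depend on the task. The orchestrator is output as a program of polynomial size that takes polynomial time per step.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any set of tasks.
\begin{itemize}
\item[(a)] Suppose all tasks in $\Gamma$ are increasing, or all are decreasing. Then for every $\varphi\in\gen\Gamma$ there is a constant $K$ such that Problem~\ref{pb:nd} for $\varphi$ can be solved in time $n\cdot m^{O(1)}+m^{O(K)}$.
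\item[(b)] Otherwise, there is $\varphi\in\gen\Gamma$ for which $\Comp(\varphi)$ is inherently exponential, and in particular EXPTIME-complete.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The task $\varphi$ is increasing or decreasing. Let $K$ be the bound of Theorem~\ref{thm:inc} or Theorem~\ref{thm:dec}. Computing $\C'$ requires a constant number of fixpoint computations on each service separately. We solve the problem for $\C'$ by Proposition~\ref{prop:base}. The proofs of the two theorems turn the resulting strategy table into an orchestrator for $\C$, using only forcing strategies for single services.

(b) Some task in $\Gamma$ is not decreasing, and is therefore a demand gadget. Some task in $\Gamma$ is not increasing, and gives a conflict gadget by Lemma~\ref{lem:conflict}. Let $\varphi\in\gen\Gamma$ be the task of Step~5 with $X_c=X$ and $X_d=\{g\}$. By Lemma~\ref{lem:embed}(i), the second alternative of (iii) cannot occur. So the community realizes $\varphi$ iff the controller wins the register game. The problem is in EXPTIME by Proposition~\ref{prop:base}, and Lemma~\ref{lem:reg} applies.
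\end{proof}

\section{Composition of Stochastic Services}

\subsection{Stochastic Services Framework}

A \emph{stochastic service}~\cite{dfs} has, for each state and action, a distribution over successors and a positive cost. We assume that all numbers are rational and written in binary. The \emph{satisfaction probability} of an orchestrator is the probability that its execution has a successful prefix.

\begin{problem}\label{pb:st}
Given a stochastic community and a task $\varphi$, compute an orchestrator that maximizes the satisfaction probability and, subject to this, minimizes the expected cost up to the first success, conditioned on success.
\end{problem}

\noindent
If the maximal probability is zero, every orchestrator counts as optimal. Our lower bounds concern the first objective alone. The problem $\SComp(\varphi)$ asks, given a stochastic community and a rational $t$, whether some orchestrator has satisfaction probability at least $t$. Probability one does not imply realizability, as a service that must be retried until it succeeds shows. So the stochastic case needs its own proofs.

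\begin{proposition}\label{prop:sbase}
Problem~\ref{pb:st} can be solved in time $2^{2^{O(|\varphi|)}}m^{O(n)}$. When $\varphi$ is part of the input, the threshold problem is 2EXPTIME-complete, already for one fixed service and $t=1$.
\end{proposition}
\begin{proof}
Apply the method recalled in Section~\ref{sec:prelim} to the product of the services and a DFA for $\varphi$. The lower bound of~\cite[Section~6]{agr} also holds for satisfaction with probability one in a fixed stochastic domain. The encoding in Proposition~\ref{prop:base} preserves the probabilities of traces.
\end{proof}

\subsection{Solution Technique and Lower Bound}

For invariants, the services can be optimized separately.

\begin{lemma}\label{lem:inv}
If $\varphi$ is an invariant, then Problem~\ref{pb:st} and $\SComp(\varphi)$ can be solved in polynomial time.
\end{lemma}
\begin{proof}
The empty task is trivial, so let the task be $B^*$ and restrict all services to $B$. Let $v_i(\sigma)$ be the maximal probability that service $i$ reaches a final state from $\sigma$. Let $V$ be the product of these values at the current states. Each step moves one service, so it cannot increase $V$ in expectation. Also, $V=1$ at success. Hence the probability of succeeding from the current states is at most $V$. Running the services one after the other, each with a lexicographically optimal policy, attains this bound.

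It remains to show that this orchestrator has optimal cost when the initial value of $V$ is positive. Under any orchestrator of maximal probability, the conditional probability of success equals $V$ at every history reached up to the first success. Conditioned on success, it therefore uses only actions that preserve the $v_i$ in expectation, and by Bayes' rule the selected service moves as in its own pruned MDP. Let $J_i$ be the optimal expected cost in that MDP. By the Bellman inequalities, each step decreases $\sum_iJ_i$ in expectation by at most its cost, and the sum is zero at success. So the conditional expected cost is at least the initial value of $\sum_iJ_i$. The sequential orchestrator attains this value.
\end{proof}

For the other tasks, one of the two gadgets is enough. The role of the missing gadget is taken by a risk of failure at the exits.

\begin{lemma}\label{lem:shard}
If $L$ is not an invariant, then $\SComp(\varphi)$ is inherently exponential for some $\varphi\in\gen{\{L\}}$.
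\end{lemma}
\begin{proof}
Take the community of Step~5 in Section~\ref{sec:lower}, with $X_c$ and $X_d$ specified below. Give it unit costs and uniform distributions over successors, so that the indices of a draw are independent and uniform. Call this community $\C^+$. The community $\tilde\C$ differs only in the exits. If the terminal state held $Z$, the exit reaches the final state with probability $p(Z)$, and the error state otherwise.

On executions of $\C^+$, define a random variable $W$. If the execution succeeds with terminal sets $Z_0,\dots,Z_r$, let $W=\prod_jp(Z_j)$. Otherwise let $W=0$. The two communities have the same successful histories, and each of these contains one exit per component. Hence the satisfaction probability of an orchestrator in $\tilde\C$ equals $\mathbb{E}[W]$ in $\C^+$.

\emph{Case 1: $L$ is not decreasing.} Use $L$ as the demand gadget, and set
\[
X_c=\emptyset,\qquad X_d=X,\qquad p(Z)=2^{-|Z|},\qquad t=2^{-8}.
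\]
By Lemma~\ref{lem:embed}(i), we always have $W\le t$. If the controller wins the register game, (ii) gives an orchestrator with $W=t$ on all executions. Otherwise, (iii) gives for every orchestrator a history of positive probability on which either $W=0$, or all tokens are held and one is held twice. There $W<t$, so $\mathbb{E}[W]<t$.

\emph{Case 2: $L$ is decreasing.} Then $L$ is not increasing, and Lemma~\ref{lem:conflict} gives a conflict gadget $G$, which is decreasing. With $\theta=1-1/(5r)$, set
\[
X_c=X,\qquad X_d=\emptyset,\qquad
p(Z)=\begin{cases}1&\text{if }g\in Z,\\ \theta&\text{otherwise,}\end{cases}
\qquad t=\theta^r\ge\tfrac45.
\]
If the controller wins, (ii) again gives $W=t$ on all executions. Suppose it does not, and fix an orchestrator. Let $\Delta$ be the event that at least two holders of $g$ perform their draws. Outside $\Delta$ we have $W\le t$.

The event $\Delta$ is decided before the result of the second such draw is known, but possibly after the first. We therefore make one change to both communities: for the token $g$, the index is drawn uniformly from $\{1,2\}$. Part~(ii) of Lemma~\ref{lem:embed} is unaffected. Since $G$ is decreasing, (C2) extends to shuffles that contain further words. So (iii) also remains true, with the environment giving index~1 in place of index~0.

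Now, whatever the first index for $g$ was, the second differs from it with probability $1/2$, and in that case success is impossible. Thus
\[
\mathbb{E}[W\cdot\mathbf{1}_\Delta]\le\tfrac12\Pr(\Delta).
\]
Since $t>1/2$, we get $\mathbb{E}[W]<t$ if $\Pr(\Delta)>0$. If $\Pr(\Delta)=0$, then $W\le t$ almost surely. Moreover, (iii) gives a history of positive probability on which either $W=0$, or $g$ is not held and $W=\theta^{r+1}<t$. Again $\mathbb{E}[W]<t$.

In both cases we have a polynomial-time reduction from register games that uses $r+2$ services. The problem is in EXPTIME by Proposition~\ref{prop:sbase}, and Lemma~\ref{lem:reg} applies.
\end{proof}

\head{Computational cost.}
Since the three operations preserve invariants, Lemmas~\ref{lem:inv} and~\ref{lem:shard} give the stochastic classification.

\begin{theorem}\label{thm:stoc}
Let $\Gamma$ be any set of tasks. If all of them are invariants, then Problem~\ref{pb:st} and $\SComp(\varphi)$ can be solved in polynomial time for every fixed $\varphi\in\gen\Gamma$. Otherwise, there is $\varphi\in\gen\Gamma$ for which $\SComp(\varphi)$ is inherently exponential, and in particular EXPTIME-complete.
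\end{theorem}

\section{Example}

Consider a fleet of nondeterministic garden bots, as in the example of~\cite{dfs}. The task
\[
\Diamond(\mathit{clean}\wedge\Diamond\mathit{water}\wedge\Diamond\mathit{pluck})
\]
is increasing, and the task $\Box(\mathit{pluck}\to\neg\Diamond\mathit{water})$ is decreasing. The second is not trivial, because the bots may need these actions to reach their final states. By Theorem~\ref{thm:main}, either task can be composed in time linear in the number of bots, even if no two bots are alike.

The hard tasks produced by our proofs are also simple \textsc{declare} specifications.

\begin{corollary}
Let the actions below be distinct, and let there be two further actions that the task does not mention.
\begin{enumerate}
\item For $\varphi=\Diamond a\wedge\bigwedge_{i=1}^{8}\neg(\Diamond b_i\wedge\Diamond c_i)$, the problem $\Comp(\varphi)$ is EXPTIME-complete. It is polynomial for $\Diamond a$ alone, and for the rest of the conjunction alone.
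\item For $\varphi=\bigwedge_{i=1}^{17}\Box(a_i\to\Diamond b_i)$, the problem $\Comp(\varphi)$ is EXPTIME-complete.
\item For $\varphi=\bigwedge_{i=1}^{8}\Diamond a_i$, the problem $\Comp(\varphi)$ is polynomial and $\SComp(\varphi)$ is EXPTIME-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
The polynomial bounds follow from Theorem~\ref{thm:main}(a). For (1), $\Diamond a$ is a demand gadget with $u=a$ and $z=\epsilon$, and $\neg(\Diamond b\wedge\Diamond c)$ is a conflict gadget with $u_1=b$, $u_2=c$ and $H=\{\epsilon\}$. For (2), the task $\Box(a\to\Diamond b)$ contains $\epsilon$ and $ab$, but not $a$. So one copy is a demand gadget, and two copies form a conflict gadget as in Case~1 of Lemma~\ref{lem:conflict}. This makes $2\cdot8+1$ copies. The task in (3) is the one built from $\Diamond a$ in Case~1 of Lemma~\ref{lem:shard}.
\end{proof}

\section{Related Works}

\head{Nondeterministic service composition.}
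The framework and the two problems are due to De Giacomo, Favorito and Silo~\cite{dfs}, who developed them further in~\cite{dfs-foiks,dfs-is}. Our comparisons and theorem numbers refer to~\cite{dfs}. The lower bounds in Propositions~\ref{prop:base} and~\ref{prop:sbase} are direct consequences of the work of Aminof, De Giacomo and Rubin~\cite{agr}, and the upper bounds there are the standard product construction.

Muscholl and Walukiewicz~\cite{mw} proved EXPTIME-hardness for the original Roman Model. Like them, we store the tape of an alternating machine in separate services. In their reduction the target is part of the input and coordinates these services. In ours the task is fixed and may be insensitive to the order of actions.

The closest classification is that of Amarilli and Paperman~\cite{ap}, who ask whether given words have a shuffle in a fixed regular language. This corresponds to deterministic services that are single paths. For counter-free automata they prove a dichotomy between NL and NP-complete, after closing under intersection, complement, quotients and inverse morphisms. We follow them in classifying closed classes, and the parking argument of Theorem~\ref{thm:inc} is related to their use of many simultaneously available letters. We do not close under complement, which would erase the distinction between increasing and decreasing tasks. Our closure is a variant of Pol\'ak's conjunctive varieties~\cite{polak}.

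Several ideas in the lower bound have precedents. Enforcing moves by a threat from the opponent is familiar from bisimulation games~\cite{js}. The controller's strategy in Lemma~\ref{lem:test} resembles the copycat strategies of game semantics~\cite{blass}. That a fixed set of outcomes can distinguish unboundedly many tests was suggested by Whitman's theorem that the free lattice on three generators contains the one on countably many~\cite{whitman}. Unconditional polynomial lower bounds for games with a fixed number of pieces go back to~\cite{aik}.

\head{Stochastic service composition.}
The lexicographic objective was brought to service composition in~\cite{dfs,dfs-foiks}, on the basis of~\cite{busatto}, whose pruned MDP we use. Controlling many MDPs is also known to be EXPTIME-hard in the population setting~\cite{mst}. There, each action is broadcast to identical copies of one MDP, and the question concerns all population sizes. Here the services are given explicitly and move one at a time.

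\section{Discussion and Conclusion}

For classes of tasks closed under conjunction, instantiation and quotients, we have determined when composition must be exponential in the number of services. With nondeterministic services there are exactly two maximal tractable classes, the increasing and the decreasing tasks. With stochastic services only the invariants remain tractable.

The results have three limits. First, they classify closed classes. An individual task that is neither increasing nor decreasing need not be hard, and we leave the classification of individual tasks open. Second, the exponent $K$ in Theorem~\ref{thm:main} can be large. It is $2^{O(|\varphi|+|A|)}$ for increasing tasks, but for decreasing tasks our bound is a tower of exponentials whose height grows with the depth of the DFA. Third, the stochastic lower bound concerns the exact optimal probability, and leaves open whether this probability can be approximated efficiently.

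\end{document}
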